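# A Short Proof of Two Global Optimality Conditions for Point Set Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Iglesias, Olsson and Kahl gave two spectral tests for least-squares Point Set Registration (PSR) with known correspondences and missing data. A KKT point that passes either test is globally optimal, and the semidefinite dual then has no gap. Their second and main test applies when the cross-covariance matrices between the aligned source sets and the target are positive definite.

We give short, self-contained proofs of both tests. The certificate is evaluated on a single vector, which is first shifted along the null directions supplied by the KKT equation. With a suitable shift, the main test follows from the nonnegativity of one square. A different shift proves the first test for $m\ge2$ source sets and replaces its threshold $m/(2(m-1))$ by the square root of that number, which is larger when $m\ge3$.

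## 1. Introduction

Point Set Registration asks for rigid motions that bring $m$ noisy and incomplete observations of $n$ points into a common frame. The rotation constraints make the problem non-convex, so a point returned by a local solver needs a certificate before it can be called optimal.

This note concerns the two certificates of Iglesias, Olsson and Kahl [4, Theorems 1 and 2]. Each compares a measure of the residual error with an eigenvalue of a noise-free matrix. We regard their Theorem 2 as the main result, since it is the sharper test in their experiments. We prove both and keep their numbering.

The reduction of PSR to a quadratic problem in the rotations, and its semidefinite relaxation, are treated by Chaudhury *et al.* [2]. Eriksson *et al.* [3] analysed rotation averaging by splitting a closed-form dual certificate into a noise-free part and a perturbation, which they bounded by a block Gershgorin estimate. The proof of Theorem 1 in [4] follows that plan. For Theorem 2, the certificate is first embedded in a larger matrix and transferred, by two Schur complement arguments, to an $n\times n$ matrix. The null space of that matrix is then identified and removed, and Weyl's inequality is applied.

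Related tightness results are due to Ling [5] for the generalized Procrustes problem and to Won *et al.* [8] for orthogonal trace-sum maximization. Mixon *et al.* [6] give certificates for means under finite group actions. These works use different hypotheses. We know of no proof of the two theorems of [4] other than the original, so that is our point of comparison.

Our tools are standard. In particular, it is common to factor out the null directions caused by a global symmetry [1, 3, 7]. The simplification comes from how this is done: we normalize the displacement of the *target points* induced by a test vector, rather than the vector itself. The contributions are:

- a direct proof of the main theorem under its original hypotheses, with no enlarged matrix, Schur complement criterion, null space of a noisy $n\times n$ matrix, or eigenvalue perturbation theorem (Theorem 2);
- a proof of the first theorem by one Cauchy–Schwarz estimate, with a better constant for $m\ge3$ (Theorem 1);
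- the observation that, for complete data and positive definite cross-covariances, the main test is equivalent to positive semidefiniteness of the certificate (Corollary 2.1).

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse and $\mathbf 1$ for the all-ones vector. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$.

We use one spectral fact. If $A\succeq0$ vanishes on a proper subspace $V$ of dimension $r$, then

$$z^TAz\ge\lambda_{r+1}(A)\|z\|^2\qquad\text{for all } z\perp V. \tag{1}$$

To see this, extend an orthonormal basis of $V$ to an orthonormal eigenbasis of $A$. The first $r$ vectors account for the $r$ smallest eigenvalues, and $z$ is a combination of the others.

## 2. Problem Statement

There are $m\ge2$ nonempty source sets. The vector $w_k\in\{0,1\}^n$, with entries $w_{i,k}$, records which points occur in set $k$, and $x_{i,k}\in\mathbb R^3$ are their measured positions. Each set is centered, so $\sum_iw_{i,k}x_{i,k}=0$. The problem is

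$$\min_{y_i,\ t_k,\ R_k\in SO(3)}\ \sum_{i,k}w_{i,k}\|y_i-R_kx_{i,k}-t_k\|^2. \tag{2}$$

Let $X_k\in\mathbb R^{3\times n}$ have columns $w_{i,k}x_{i,k}$, and stack these matrices into $X\in\mathbb R^{3m\times n}$. Put $R=[R_1\ \cdots\ R_m]$ and $Y=[y_1\ \cdots\ y_n]$. The matrix

$$\Theta_k=\operatorname{diag}(w_k)-\frac{w_kw_k^T}{w_k^Tw_k}$$

is an orthogonal projection with $\Theta_k\mathbf 1=0$ and $X_k\Theta_k=X_k$. Set $L=\sum_k\Theta_k$ and $P=L^\dagger$. Then

$$P=P^T,\qquad PLP=P,\qquad P\mathbf 1=0. \tag{3}$$

Minimizing (2) over the translations centers the residuals of each set and leaves

$$\sum_k\|Y\Theta_k-R_kX_k\|_F^2=\operatorname{tr}(YLY^T)-2\operatorname{tr}(RXY^T)+\|X\|_F^2. \tag{4}$$

Since $\ker L\subseteq\ker\Theta_k\subseteq\ker X_k$ for every $k$, the normal equations $YL=RX$ are solved by $Y=RXP$. From now on $Y$ denotes this matrix. Substituting it and dropping the constant gives the primal problem

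$$(P)\qquad\min_{R\in SO(3)^m}\operatorname{tr}(RMR^T),\qquad M=-XPX^T. \tag{5}$$

## 3. Duality and Optimality Conditions

This section is standard [3, 4]. We include the proofs so that nothing later depends on a citation.

### 3.1. KKT Points

Let $\Lambda$ be block diagonal with symmetric $3\times3$ blocks $\Lambda_k$, and put $M_\Lambda=\Lambda+M$. The Lagrangian for the constraints $R_k^TR_k=I$ is $\operatorname{tr}(RM_\Lambda R^T)-\operatorname{tr}\Lambda$. We call $R\in SO(3)^m$ a *KKT point* if, for some such $\Lambda$,

$$M_\Lambda R^T=0. \tag{6}$$

Equation (6) reads $\Lambda R^T=XY^T$, that is,

$$\Lambda_k=R_k^TC_kR_k,\qquad C_k:=R_kX_kY^T. \tag{7}$$

Thus $R$ is a KKT point exactly when the cross-covariance matrices $C_k$ are symmetric. Equation (6) also shows that, for $x\in\mathbb R^{3m}$, the value $x^TM_\Lambda x$ is unchanged by the shift

$$x\mapsto x+R^Ta,\qquad a\in\mathbb R^3. \tag{8}$$

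### 3.2. A Sufficient Condition for Global Optimality

Minimizing the Lagrangian over all $3\times3m$ matrices gives the dual problem

$$(D)\qquad\max_{\Lambda:\ M_\Lambda\succeq0}\ -\operatorname{tr}\Lambda. \tag{9}$$

For every $R'\in O(3)^m$ and every symmetric block diagonal $\Lambda'$,

$$\operatorname{tr}(R'MR'^T)+\operatorname{tr}\Lambda'=\operatorname{tr}(R'M_{\Lambda'}R'^T). \tag{10}$$

The right side is nonnegative when $\Lambda'$ is feasible in (D), so no dual value exceeds a primal value. It is zero for a pair satisfying (6), so the two values of such a pair agree. This proves the following.

**Lemma 1.** *If a KKT point $R$ has $M_\Lambda\succeq0$, then $R$ solves (P), $\Lambda$ solves (D), and the duality gap is zero.*

In Sections 4 and 5 we fix a KKT point $R$, with multiplier $\Lambda$ and target $Y=RXP$. Each section bounds $x^TM_\Lambda x$ from below after a choice of $a$ in (8). The two proofs are independent.

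## 4. Spectral Analysis on the Source Sets

### 4.1. Noise-free and Noisy Terms

The noise-free matrix of the first test, written $D_{Y\Theta}\Phi D_{Y\Theta}^T$ in [4], is the $3m\times3m$ matrix $S$ with blocks

$$S_{i,j}=\delta_{ij}\,Y\Theta_iY^T-Y\Theta_iP\Theta_jY^T. \tag{11}$$

Its block rows sum to zero, since $PLY^T=Y^T$ by (3). It is positive semidefinite, since for $v=(v_1,\dots,v_m)$ and $z=P\sum_k\Theta_kY^Tv_k$, expanding and using (3) gives

$$v^TSv=\sum_k\|\Theta_k(Y^Tv_k-z)\|^2.$$

The error is measured by

$$\eta=m\max_{i\ne j}\|\Delta_{i,j}\|,\qquad\Delta_{i,j}=Y\Theta_iP\Theta_jY^T-R_iX_iPX_j^TR_j^T. \tag{12}$$

### 4.2. Bounding the Quadratic Form

Take any $x=(x_1,\dots,x_m)\in\mathbb R^{3m}$. Since $RR^T=mI$, the shift (8) with $a=-Rx/m$ lets us assume $Rx=0$. The vectors $v_k=R_kx_k$ then sum to zero, so

$$\sum_{i\ne j}\|v_i\|^2=(m-1)\|v\|^2,\qquad\sum_{i\ne j}\|v_j-v_i\|^2=2m\|v\|^2,$$

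where the sums run over ordered pairs.

The matrix with blocks $R_i(M_\Lambda)_{i,j}R_j^T-S_{i,j}$ has off-diagonal blocks $\Delta_{i,j}$. Its block rows sum to zero, by (6) and the same property of $S$. Hence

$$x^TM_\Lambda x=v^TSv+\sum_{i\ne j}v_i^T\Delta_{i,j}(v_j-v_i). \tag{13}$$

Apply (1) to the first term, with $V=\{(a,\dots,a):a\in\mathbb R^3\}$, and Cauchy–Schwarz to the second:

$$x^TM_\Lambda x\ge\Big(\lambda_4(S)-\frac{\eta}{m}\sqrt{2m(m-1)}\Big)\|v\|^2. \tag{14}$$

Together with Lemma 1, this proves the first theorem.

**Theorem 1.** *Let $m\ge2$ and let $R$ be a KKT point with*

$$\eta\le\sqrt{\frac{m}{2(m-1)}}\ \lambda_4(S). \tag{15}$$

*Then $M_\Lambda\succeq0$, $R$ solves (P), and the duality gap is zero.*

**No missing data case.** Here every $\Theta_k$ equals $\Theta=I-\mathbf 1\mathbf 1^T/n$, with $P=\Theta/m$ and $Y\Theta=Y$. Therefore $S=(I_m-\mathbf 1\mathbf 1^T/m)\otimes YY^T$ and $\lambda_4(S)=\lambda_1(YY^T)$. Substituting $P$ into (12) gives the following.

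**Corollary 1.1 (No Missing Data).** *Let $m\ge2$ and $w_{i,k}=1$ for all $i,k$. The conclusions of Theorem 1 hold at every KKT point with*

$$\eta_0:=\max_{i\ne j}\|YY^T-R_iX_iX_j^TR_j^T\|\le\sqrt{\frac{m}{2(m-1)}}\ \lambda_1(YY^T). \tag{16}$$

### 4.3. Interpretation and Comparison

The hypothesis of [4, Theorem 1] is $\eta/\lambda_4(S)\le m/(2(m-1))$. This threshold is at most $1$, so the hypothesis implies (15). For $m=10$, the value used in the synthetic experiments of [4], the threshold rises from about $0.56$ to about $0.75$.

The gain comes from (13), which keeps the diagonal and off-diagonal errors together in the differences $v_j-v_i$. The Gershgorin estimate bounds them separately. We do not claim that the new constant is optimal.

## 5. Spectral Analysis on the Target Set

### 5.1. Noise-free and Noisy Terms

The main theorem of [4] assumes $C_k\succeq0$, and its error term contains $C_k^{-1}$. Its hypothesis is therefore $C_k\succ0$ for all $k$, which by (7) means $\Lambda\succ0$. We assume this throughout the section.

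Since $C_k=R_kX_k(Y\Theta_k)^T$, each $Y\Theta_k$ has rank $3$, and so does $Y$. Also $Y\mathbf 1=0$ by (3). Hence $\mathbf 1$ and the rows of $Y$ span a subspace $V\subseteq\mathbb R^n$ of dimension $4$. The noise-free matrix of the test is

$$G=L-\sum_k\Pi_k,\qquad\Pi_k=\Theta_kY^T(Y\Theta_kY^T)^{-1}Y\Theta_k. \tag{17}$$

Here $\Pi_k$ is the orthogonal projection onto $\Theta_kV$, so $\Theta_k-\Pi_k$ is an orthogonal projection that vanishes on $V$. Summing over $k$ shows that $G\succeq0$ and that $G$ vanishes on $V$. (In manifold learning, $G$ is known as the alignment matrix [9, 10].)

The error is measured by $\eta'=\|\Delta'\|$, where, using (7),

$$\Delta'=\sum_k\big(\Pi_k-X_k^TR_k^TC_k^{-1}R_kX_k\big)=\sum_k\Pi_k-X^T\Lambda^{-1}X. \tag{18}$$

### 5.2. Bounding the Quadratic Form

Let $n\ge5$, so that $\lambda_5(G)$ is defined. Take any $x\in\mathbb R^{3m}$ and put $u=PX^Tx$. The shift (8) changes $u$ into $u+Y^Ta$, so choosing $a=-(YY^T)^{-1}Yu$ lets us assume $Yu=0$. By (3) we also have $\mathbf 1^Tu=0$, hence $u\perp V$, and

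$$x^TXPX^Tx=x^TXu=u^TLu.$$

Therefore

$$\begin{aligned}
x^TM_\Lambda x&=x^T\Lambda x-2x^TXu+u^TLu\\
&=\|\Lambda^{1/2}x-\Lambda^{-1/2}Xu\|^2+u^TGu+u^T\Delta'u\\
&\ge\big(\lambda_5(G)-\eta'\big)\|u\|^2.
\end{aligned} \tag{19}$$

The second line uses $G+\Delta'=L-X^T\Lambda^{-1}X$, and the third uses (1). Together with Lemma 1, this proves the main theorem.

**Theorem 2.** *Let $n\ge5$ and let $R$ be a KKT point with $R_kX_kY^T\succ0$ for all $k$ and*

$$\eta'\le\lambda_5(G). \tag{20}$$

*Then $M_\Lambda\succeq0$, $R$ solves (P), and the duality gap is zero.*

Condition (20) is the condition $\epsilon'\le1$ of [4, Theorem 2] with the denominator cleared. Equality is allowed, and no further assumption is made on the pattern of missing data.

**No missing data case.** Now every $\Pi_k$ equals $\Pi=Y^T(YY^T)^{-1}Y$, and $G$ is $m$ times the orthogonal projection onto $V^\perp$. So (19) holds with $m$ in place of $\lambda_5(G)$, also when $n=4$. The error $\eta'$ becomes

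$$\eta'_0=\|m\Pi-X^T\Lambda^{-1}X\|, \tag{21}$$

and $\eta'_0\le m$ implies $M_\Lambda\succeq0$.

The converse holds as well. From $XY^T=\Lambda R^T$ and $RX=mY$ we get $X^T\Lambda^{-1}XY^T=mY^T$. Since also $X\mathbf 1=0$, the symmetric matrix $\Delta'$ vanishes on $V$. On $V^\perp$ it agrees with $-X^T\Lambda^{-1}X\preceq0$. If $\eta'_0>m$, there is thus a unit vector $u\perp V$ with $X^T\Lambda^{-1}Xu=\eta'_0u$. Put $x=\Lambda^{-1}Xu$. Then $x^T\Lambda x=\eta'_0$, $X^Tx=\eta'_0u$ and $u^TPu=1/m$, so

$$x^TM_\Lambda x=\eta'_0-\frac{(\eta'_0)^2}{m}<0.$$

**Corollary 2.1 (No Missing Data).** *Let $w_{i,k}=1$ for all $i,k$, and let $R$ be a KKT point with $R_kX_kY^T\succ0$ for all $k$. Then $M_\Lambda\succeq0$ if and only if $\eta'_0\le m$. In that case $R$ solves (P) and the duality gap is zero.*

### 5.3. Interpretation and Comparison

Adding $x^T$ to a row of $R$ adds $u^T$ to the same row of $Y=RXP$. Thus $u$ is the displacement of the target caused by $x$. The shift removes the part of this displacement that is a linear function of the target coordinates. What remains lies in $V^\perp$, where hypothesis (20) applies directly.

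Both our proof and the original use Lemma 1 and the properties of $G$ in Section 5.1. Beyond those, the proof in [4] takes the following steps:

1. It conjugates $M_\Lambda$ by the rotations and embeds the result in a matrix $Q$ of order $3m+n$.
2. It applies the Schur complement criterion to the block $L$. As $L$ is singular, this requires a range condition.
3. It applies the criterion to the other diagonal block, reducing the claim to $L-X^T\Lambda^{-1}X\succeq0$.
4. It uses that this noisy matrix vanishes on $V$, which depends on the KKT equation, the normal equations and the centering of the data.
5. It removes the common null directions and applies Weyl's inequality.

Section 5.2 replaces these steps by one shift and the computation (19). The square in (19) is the classical one that underlies step 3. The enlarged matrix and steps 2 and 4 are no longer needed, and step 5 reduces to (1).

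In particular, our argument never has to show that $Q$ or $L-X^T\Lambda^{-1}X$ is positive semidefinite. It remains valid even when both statements are false. To see this, add $c\mathbf 1^T$ to $X$ in (5), with $c\ne0$. This changes none of $M$, $Y$, $\Lambda$ and $G$, and Section 5.2 applies word for word with the new $\Delta'$. A strict inequality in (20) persists for small $c$. Yet now $\mathbf 1^T(L-X^T\Lambda^{-1}X)\mathbf 1<0$.

## 6. Examples

Both examples have complete data and $n\ge5$. We fix $B\in\mathbb R^{3\times n}$ with $BB^T=I$ and $B\mathbf 1=0$.

### 6.1. Comparing the Thresholds

Let $m=3$, with $X_1=(1+t)B$, $X_2=(1-t)B$ and $X_3=B$, where $0\le t<1$. The choice $R_k=I$ is a KKT point with $Y=B$, $\eta_0=t$ and $\eta'_0=0$. The first test of [4] certifies it for $t\le3/4$, Theorem 1 for $t\le\sqrt3/2$, and Theorem 2 for all $t<1$.

### 6.2. Singular Cross-covariances

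Theorem 2 cannot be extended to $C_k\succeq0$ by reading the inverses as pseudoinverses. Let $m=2$, $X_1=B$ and $X_2=-B$. The choice $R_1=R_2=I$ is a KKT point with $Y=0$ and $C_k=0$. With pseudoinverses it would pass the test, since $\eta'=0$ and $\lambda_5(G)=2$.

However, the objective of (P) is $\operatorname{tr}(R_1^TR_2)-3$. It equals $0$ at this point, and its minimum is $-4$ over $SO(3)^2$ and $-6$ over $O(3)^2$. By (10), the value of (D) is at most $-6$. So the point is not optimal and the duality gap is positive.

## 7. Conclusions

Both optimality tests of [4] follow by shifting a test vector along the null directions of the KKT equation and then applying an elementary inequality. Centering the rotated blocks of the vector gives the first test, with a larger threshold for $m\ge3$. Making the induced displacement orthogonal to the target coordinates gives the main test, under its original hypothesis of positive definite cross-covariances. Under that hypothesis and with complete data, the main test holds exactly when the dual certificate is positive semidefinite.
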